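\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[top=2cm,bottom=2cm,left=2.8cm,right=2.8cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{axiom}{Axiom}
\numberwithin{equation}{section}

\begin{document}
\title{Marginalism and Egalitarianism at Several Thresholds:\\ When Monotonicity Implies Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-SED value of Choudhury, Borkotokey, Kumar and Sarangi shares worth equally until a coalition has $k$ members and pays marginal contributions afterwards. Its characterizations treat one threshold $k$ at a time. We treat an arbitrary nonempty set $K$ of thresholds, on the class of all transferable utility games with a fixed set of $n\ge2$ players. Efficiency, symmetry and $K$-partial monotonicity characterize the convex combinations of the $k$-SED values, $k\in K$, if and only if $K$ contains no two consecutive integers. The same condition governs a characterization of the affine combinations in which uniform continuity takes the place of linearity. For $n\geq3$, an averaged monotonicity axiom yields the convex hull of all $k$-SED values. These results come from a general criterion. It applies to every monotonicity axiom that is compatible with efficiency and is stated through finitely many linear parameters which are assigned anonymously to the players and can all be raised at once. Together with efficiency and symmetry, such an axiom forces linearity exactly when no nonzero linear combination of a player's active parameters changes sign on exchanging her with another player.
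\end{abstract}

\section{Introduction}\label{sec:1}
A value for cooperative games with transferable utility (TU games) divides the worth of the grand coalition among the players. The Shapley value \cite{shapley} looks only at marginal contributions, and the Equal Division rule (ED) ignores them. Choudhury, Borkotokey, Kumar and Sarangi \cite{cbks} connect the two through coalition size. In their procedure the players arrive in random order, the first $k$ split their joint worth equally, and each later player receives her marginal contribution. The expected payoffs form the $k$-SED value. Their main theorem characterizes this value by efficiency, symmetry, linearity and the $k$-nullifying null player property. They also replace the last two axioms by a strategic equivalence axiom or by a monotonicity axiom, following Chun \cite{chun}, Young \cite{young} and van den Brink \cite{brink2007}.

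Each of these results commits a society to one threshold. A society may instead accept several thresholds and leave their weights open. The resulting mixtures, the $\alpha$-SED values, are defined in \cite{cbks} but not axiomatized there. Doing so without linearity is a problem of a different kind. Young's induction shows that at most one value satisfies the axioms, so it does not apply to axioms that admit a continuum of values.

The closest earlier results concern particular families. Casajus and Huettner \cite{casajus14} prove that, for $n\neq2$ players, efficiency, symmetry and weak monotonicity characterize the egalitarian Shapley values \cite{joosten}, which are the mixtures of the thresholds $1$ and $n$. This removes linearity from a theorem of van den Brink, Funaki and Ju \cite{brink2013}. Yokote and Funaki \cite{yokote17} obtain such characterizations for convex combinations of the Shapley value, the ED and two equal surplus values. As recalled in \cite{cbks}, they conjecture that monotonicity can characterize a large class of linear values. Recent characterizations of affine families of values, with linearity among the axioms, are given in \cite{fknt,gms}.

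In this paper we extend the axioms of \cite{cbks} from one threshold to a set $K$ of thresholds, and we determine exactly when they characterize the corresponding mixtures. The domain is always the class of all games on a fixed player set. We obtain three results.
\begin{itemize}
\item Efficiency, symmetry and $K$-partial monotonicity characterize the convex combinations of the $k$-SED values, $k\in K$, if and only if $K$ contains no two consecutive integers. The same holds for the affine combinations when monotonicity is replaced by $K$-strategic equivalence and uniform continuity (Theorem~\ref{thm:K}). The case $K=\{k\}$ gives the main characterization of \cite{cbks}. The case $K=\{1,n\}$ gives the theorem of \cite{casajus14} and explains its exception at $n=2$.
\item With averaged monotonicity axioms, we characterize the convex combinations for every proper subset $K$ of $\{1,\dots,n\}$ and, when $n\ge3$, the whole class of $\alpha$-SED values (Theorem~\ref{thm:avg}). Linearity is not assumed.
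\item Both results rest on a necessary and sufficient condition for efficiency, symmetry and monotonicity to imply linearity (Theorem~\ref{thm:criterion}). It covers every monotonicity axiom, compatible with efficiency, that is given by finitely many anonymously assigned linear parameters which can all be raised at once. The condition can be checked by linear programming and a rank computation. For $n\ge 3$ it also gives the exact numbers of players for which certain characterizations of the kind studied in \cite{yokote17} hold (Corollary~\ref{cor:YF}).
\end{itemize}

Section~\ref{sec:2} fixes notation and states the known results that we use. Section~\ref{sec:3} describes the $\alpha$-SED values. Section~\ref{sec:4} proves the criterion and the characterizations. Section~\ref{sec:5} relates them to the literature, and Section~\ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}
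Fix $N=\{1,\dots,n\}$ with $n\ge2$. The sizes of coalitions $R,S\subseteq N$ are written $r,s$, and we omit braces around single players. A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. The games form a finite-dimensional vector space $G(N)$, on which we fix a norm. A \emph{functional} is a linear map $G(N)\to\mathbb R$, and a \emph{value} is any map $\Phi:G(N)\to\mathbb R^n$. For $S\subseteq N\setminus i$ put
\[
m_i^v(S)=v(S\cup i)-v(S),\qquad \omega_s=\frac{s!\,(n-s-1)!}{n!}.
\]
The Shapley value is $\Phi^{Sh}_i(v)=\sum_{S\subseteq N\setminus i}\omega_sm_i^v(S)$, and the ED is $\Phi_i^{ED}(v)=v(N)/n$.

A permutation $\pi$ of $N$ acts on games by $(\pi v)(S)=v(\pi^{-1}S)$. For a functional $\ell$, we write $\ell\circ\pi$ for $v\mapsto\ell(\pi v)$. Let $\tau_{ij}$ be the transposition of $i$ and $j$. These players are \emph{symmetric} in $v$ if $\tau_{ij}v=v$. Player $i$ is \emph{null} in $v$ if all $m_i^v(S)$ vanish. We use the following axioms for a value $\Phi$.

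\begin{axiom}Efficiency (Eff): $\sum_{i\in N}\Phi_i(v)=v(N)$ for all $v$.\end{axiom}
\begin{axiom}Symmetry (Sym): $\Phi_i(v)=\Phi_j(v)$ whenever $i$ and $j$ are symmetric in $v$.\end{axiom}
\begin{axiom}Linearity (Lin): $\Phi$ is a linear map.\end{axiom}
\begin{axiom}Uniform continuity (UC): $\Phi$ is uniformly continuous on $G(N)$.\end{axiom}

Clearly Lin implies UC. A value is \emph{anonymous} if $\Phi_{\pi(i)}(\pi v)=\Phi_i(v)$ for all $\pi$, $i$ and $v$. Anonymity implies Sym, and we shall not assume it. A value satisfying Eff, Sym and Lin is an \emph{ESL value}. By Shapley's theorem \cite{shapley}, $\Phi^{Sh}$ is the only ESL value that pays zero to null players.

\begin{proposition}[\cite{radzik16}, Proposition 2]\label{prop:esl}
A value $\Phi$ is an ESL value if and only if there are real numbers $b_0=0,b_1,\dots,b_{n-1},b_n=1$ such that, for all $i$ and $v$,
\[
\Phi_i(v)=\sum_{S\subseteq N\setminus i}\omega_s\big(b_{s+1}v(S\cup i)-b_sv(S)\big).
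\]
\end{proposition}

In particular, ESL values are anonymous. We also need two classical facts.

The first is Farkas' lemma. Let $p_1,\dots,p_m,\ell$ be functionals such that $\ell(v)\geq0$ whenever $p_1(v),\dots,p_m(v)\ge0$. Then $\ell$ is a nonnegative combination of $p_1,\dots,p_m$.

The second is that every abelian group $Z$ has an \emph{invariant mean} \cite[\S17]{hewitt}. This is a linear map $h\mapsto\mu_z[h(z)]$ from the bounded real functions on $Z$ to $\mathbb R$ such that $\inf h\le\mu_z[h(z)]\le\sup h$ and $\mu_z[h(y+z)]=\mu_z[h(z)]$ for every $y\in Z$.

\section{The $\alpha$-SED values}\label{sec:3}
For $1\le k\le n$, the $k$-SED value of \cite{cbks} is
\begin{equation}\label{eq:ksed}
\Phi^k_i(v)=\sum_{\substack{S\subseteq N\setminus i\\ s=k-1}}\omega_s\,v(S\cup i)+\sum_{\substack{S\subseteq N\setminus i\\ s\ge k}}\omega_s\,m_i^v(S).
\end{equation}
Thus $\Phi^1=\Phi^{Sh}$ and $\Phi^n=\Phi^{ED}$. For $\alpha\in\mathbb R^n$ with $\sum_k\alpha_k=1$, put $\Phi^\alpha=\sum_k\alpha_k\Phi^k$. The \emph{$\alpha$-SED values} are the values $\Phi^\alpha$ with $\alpha\ge0$.

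Formula \eqref{eq:ksed} suggests coordinates adapted to one player $i$. Since $v(R)=v(R\cup i)-m_i^v(R)$, every functional has a unique expression
\begin{equation}\label{eq:coord}
\ell(v)=\sum_{R\subseteq N\setminus i}x_R\,v(R\cup i)+\sum_{\emptyset\ne R\subseteq N\setminus i}y_R\,m_i^v(R).
\end{equation}
We call $x_R$ and $y_R$ the \emph{$i$-coordinates} of $\ell$.

\begin{definition}
Let $i\ne j$. A \emph{comparison of $i$ with $j$} is a nonzero functional $\ell$ with $\ell\circ\tau_{ij}=-\ell$. Equivalently, for some numbers $a_S$ that are not all zero,
\begin{equation}\label{eq:comp}
\ell(v)=\sum_{S\subseteq N\setminus\{i,j\}}a_S\big(v(S\cup i)-v(S\cup j)\big).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:coord}
\begin{enumerate}[\rm(a)]
\item The ESL values are exactly the values $\Phi^\alpha$ with $\sum_k\alpha_k=1$. The $i$-coordinates of $\Phi_i^\alpha$ are $x_R=\omega_r\alpha_{r+1}$ and $y_R=\omega_r(\alpha_1+\dots+\alpha_r)$. In particular, $\Phi^\alpha$ determines $\alpha$.
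\item The $i$-coordinates of the comparison \eqref{eq:comp} are, for $S\subseteq N\setminus\{i,j\}$,
\[
x_S=a_S,\qquad x_{S\cup j}=-a_S,\qquad y_{S\cup j}=a_S,\qquad y_S=0\quad(S\neq\emptyset).
\]
\item In {\rm(b)}, $x_R$ depends only on $r$ if and only if $a_S=(-1)^sa_\emptyset$ for all $S$. In that case $x_R=(-1)^ra_\emptyset\neq0$ for all $R\subseteq N\setminus i$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), put $\alpha_k=b_k-b_{k-1}$ in Proposition~\ref{prop:esl} and use
\[
b_{s+1}v(S\cup i)-b_sv(S)=\alpha_{s+1}v(S\cup i)+b_sm_i^v(S).
\]
Part (b) follows from
\begin{equation}\label{eq:elem}
v(S\cup i)-v(S\cup j)=v(S\cup i)-v(S\cup\{i,j\})+m_i^v(S\cup j).
\end{equation}
For (c), suppose that $x_R=\beta_r$ for all $R$. Then (b) gives $a_S=\beta_s=-\beta_{s+1}$ for $0\le s\le n-2$. This yields the stated formulas, and $a_\emptyset\ne0$ because a comparison is nonzero. The converse is immediate from (b).
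\end{proof}

\section{Characterization}\label{sec:4}
We first decide when a monotonicity axiom implies Lin. The characterizations then reduce to computations with Lemma~\ref{lem:coord}.

\subsection{Monotonicity in a system of parameters}\label{sub:41}
As in \cite{yokote17}, we view a monotonicity axiom as a list of parameters of the game whose joint increase must not harm a player.

\begin{definition}
A \emph{parameter system} $P=(P_i)_{i\in N}$ consists of finite nonempty sets of functionals with the following properties.
\begin{enumerate}[(P1)]
\item For every $i$ and every permutation $\pi$, if $p\in P_{\pi(i)}$ then $p\circ\pi\in P_i$.
\item There is a game $c$ such that $p(c)>0$ for all $i\in N$ and all $p\in P_i$.
\end{enumerate}
Let $U_i$ be the linear span of $P_i$, and let $Z_i=\{z\in G(N):p(z)=0\text{ for all }p\in P_i\}$. The system is \emph{comparison-free} if no $U_i$ contains a comparison of $i$ with another player.
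\end{definition}

Condition (P1) says that names do not matter, and it gives $\pi Z_i=Z_{\pi(i)}$. Condition (P2) says that all parameters can be raised at once. A functional belongs to $U_i$ if and only if it vanishes on $Z_i$.

\begin{axiom}
$P$-monotonicity ($P$-Mon): $\Phi_i(v)\ge\Phi_i(w)$ whenever $p(v)\ge p(w)$ for all $p\in P_i$.
\end{axiom}
\begin{axiom}
$P$-marginality ($P$-M): $\Phi_i(v+z)=\Phi_i(v)$ for all $i\in N$, $v\in G(N)$ and $z\in Z_i$.
\end{axiom}

Clearly $P$-Mon implies $P$-M. By Farkas' lemma, a linear value $L$ satisfies $P$-Mon if and only if it has a \emph{representation}
\[
L_i=\sum_{p\in P_i}\gamma_{i,p}\,p\quad(i\in N),\qquad\text{with all }\gamma_{i,p}\ge0.
\]
Call $p\in P_i$ \emph{active} if some ESL value has a representation with $\gamma_{i,p}>0$. Let $P_i^*$ be the set of active members of $P_i$. By Proposition~\ref{prop:esl}, it can be found by linear programming. The next lemma shows that the other parameters are irrelevant even to nonlinear values.

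\begin{lemma}\label{lem:lip}
Let $\Phi$ satisfy Eff and $P$-Mon. Then $\Phi$ is Lipschitz continuous, $P^*=(P_i^*)_{i\in N}$ is a parameter system, and $\Phi$ satisfies $P^*$-Mon.
\end{lemma}
\begin{proof}
Given games $v$ and $w$, let $t$ be the maximum of $|p(w)|/p(c)$ over $p\in\bigcup_jP_j$. By $P$-Mon,
\[
\Phi_i(v-tc)\le\Phi_i(v+w)\le\Phi_i(v+tc).
\]
The numbers $\Phi_j(v+tc)-\Phi_j(v)$, $j\in N$, are nonnegative and sum to $t\,c(N)$. The same is true of the numbers $\Phi_j(v)-\Phi_j(v-tc)$. Hence $|\Phi_i(v+w)-\Phi_i(v)|\le t\,c(N)$, so $\Phi$ is Lipschitz.

Let $\rho$ be a smooth, even, compactly supported probability density on $G(N)$, and put $\Psi(v)=\int\Phi(v+u)\rho(u)\,du$. Then $\Psi$ is smooth and satisfies Eff and $P$-Mon. Its derivative $D$ at any given game is a linear value satisfying Eff and $P$-Mon, so $D$ has a representation $(\gamma_{i,p})$. Put
\[
L_i=\frac1{n!}\sum_\pi D_{\pi(i)}\circ\pi .
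\]
The value $L$ is efficient, anonymous and linear. By (P1), each summand is a nonnegative combination of members of $P_i$. The summand for the identity permutation shows that $L$ has a representation whose coefficients are at least $\gamma_{i,p}/n!$. Thus $\gamma_{i,p}>0$ only if $p\in P_i^*$.

Since $L_i\ne0$, each $P_i^*$ is nonempty. The family $P^*$ inherits (P2), and it satisfies (P1) because ESL values are anonymous. We have shown that the derivative of $\Psi_i$ at every game is a nonnegative combination of members of $P_i^*$. Integration along segments shows that $\Psi$ satisfies $P^*$-Mon. As the support of $\rho$ shrinks to $0$, $\Psi$ converges to $\Phi$. So $\Phi$ satisfies $P^*$-Mon as well.
\end{proof}

Next we make two players symmetric without changing the parameters of one of them. For marginal contributions, a device of this kind appears in Pint\'er's proof \cite{pinter} of Young's theorem.

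\begin{lemma}\label{lem:anon}
Let $P$ be comparison-free. Then $v-\tau_{ij}v\in Z_i+Z_j$ for all $v$ and all $i\ne j$. Moreover, every value $\Phi$ satisfying Sym and $P$-M is anonymous.
\end{lemma}
\begin{proof}
Let $G_{ij}$ be the space of games in which $i$ and $j$ are symmetric. A nonzero functional vanishing on $G_{ij}+Z_i$ would lie in $U_i$ and would vanish on every game $v+\tau_{ij}v$. It would therefore be a comparison of $i$ with $j$ in $U_i$. Hence $G_{ij}+Z_i=G(N)$.

Write $v=u+z$ with $u\in G_{ij}$ and $z\in Z_i$. Then $\tau_{ij}v=u+\tau_{ij}z$ with $\tau_{ij}z\in Z_j$. This proves the first claim. It also gives
\[
\Phi_i(v)=\Phi_i(u)=\Phi_j(u)=\Phi_j(\tau_{ij}v).
\]
For $h\notin\{i,j\}$, three applications of this identity give
\[
\Phi_h(v)=\Phi_i(\tau_{hi}v)=\Phi_j(\tau_{ij}\tau_{hi}v)=\Phi_h(\tau_{jh}\tau_{ij}\tau_{hi}v)=\Phi_h(\tau_{ij}v).
\]
So the anonymity condition holds for transpositions, and therefore for all permutations.
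\end{proof}

Let $\mathcal F$ be the space of uniformly continuous functions $f:G(N)\to\mathbb R$ with $f(0)=0$. Say that $f$ is \emph{additive along} a subspace $Z$ if
\[
f(v+z)=f(v)+f(z)\qquad\text{for all }v\in G(N),\ z\in Z.
\]
A function that is additive along $Y$ and along $Z$ is additive along $Y+Z$.

The next lemma combines two known ideas. Its averaging operator is the one used to linearize Lipschitz maps in Banach space theory \cite[Chapter 7]{bl}. Splitting off invariant summands one at a time by averaging is familiar from the periodic decomposition problem; see \cite{gajda} and the survey \cite{farkas}.

\begin{lemma}\label{lem:dec}
Let $Z_1,\dots,Z_m$ be subspaces of $G(N)$, and let $f_i\in\mathcal F$ be additive along $Z_i$, with $f_1+\dots+f_m=0$. Then there are functions $g_{ij}=-g_{ji}\in\mathcal F$, for $i\ne j$, such that $g_{ij}$ is additive along $Z_i+Z_j$ and $f_i=\sum_{j\ne i}g_{ij}$ for each $i$.
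\end{lemma}
\begin{proof}
We use induction on $m$. The case $m=1$ is trivial. For $m\ge2$, take an invariant mean $\mu$ on $Z_m$ and define, for $f\in\mathcal F$,
\[
(Ef)(v)=\mu_z\big[f(v+z)-f(z)\big].
\]
The function in brackets is bounded in $z$: divide $v$ into finitely many short steps and use uniform continuity. Also $Ef(0)=0$ and $|Ef(v)-Ef(w)|\le\sup_z|f(v+z)-f(w+z)|$. So $E$ is a linear operator on $\mathcal F$. It has three properties.
\begin{enumerate}[(i)]
\item $Ef$ is additive along $Z_m$. Indeed, for $y\in Z_m$, invariance gives
\[
Ef(v+y)=\mu_z[f(v+y+z)-f(y+z)]+\mu_z[f(y+z)-f(z)]=Ef(v)+Ef(y).
\]
\item If $f$ is additive along $Z_m$, then $Ef=f$, because $f(v+z)-f(z)=f(v)$ for all $z\in Z_m$.
\item If $f$ is additive along a subspace $Y$, then so is $Ef$. Indeed, $Ef(v+y)=Ef(v)+f(y)$ for $y\in Y$, and taking $v=0$ shows that $f(y)=Ef(y)$.
\end{enumerate}
For $i<m$ put $g_{im}=Ef_i$ and $g_{mi}=-Ef_i$. By (i) and (iii), these functions are additive along $Z_i+Z_m$. By (ii),
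\[
f_m=Ef_m=-\sum_{i<m}Ef_i=\sum_{i<m}g_{mi}.
\]
For $i<m$, the function $f_i-g_{im}$ is additive along $Z_i$, and these $m-1$ functions sum to zero. The induction hypothesis, applied to them, supplies the remaining $g_{ij}$.
\end{proof}

The last lemma turns a comparison into a nonlinear system of transfers.

\begin{lemma}\label{lem:pert}
Suppose that the parameter system $P$ is not comparison-free. Then there is a bounded nonzero map $\Theta:G(N)\to\mathbb R^n$ that satisfies Sym and $\sum_i\Theta_i=0$, and such that each $\Theta_i(v)$ is a Lipschitz function of the vector $(p(v))_{p\in P_i}$.
\end{lemma}
\begin{proof}
By (P1), the space $W=\{\ell\in U_1:\ell\circ\tau_{12}=-\ell\}$ is nonzero. Let $\Gamma$ be the group of permutations that fix player $1$.

\smallskip\noindent\emph{Case 1: some $\ell\in W$ satisfies $\ell\circ\pi\ne-\ell$ for all $\pi\in\Gamma$.} Put
\[
\Theta_i(v)=\sum_{\pi:\,\pi(i)=1}\sin\ell(\pi v).
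\]
By (P1), $\ell\circ\pi\in U_i$ when $\pi(i)=1$, so $\Theta_i$ has the required form. The map $\Theta$ is bounded and anonymous. In $\sum_i\Theta_i(v)=\sum_\pi\sin\ell(\pi v)$, the terms for $\pi$ and $\tau_{12}\pi$ cancel. Finally, expand $\Theta_1$ in complex exponentials. No $-\ell\circ\pi$ with $\pi\in\Gamma$ equals $\ell$, so the character $v\mapsto\exp(\sqrt{-1}\,\ell(v))$ has a nonzero coefficient. Distinct characters are linearly independent, so $\Theta_1\ne0$.

\smallskip\noindent\emph{Case 2: there is no such $\ell$.} Then $W$ is the union of the subspaces $\{\ell\in W:\ell\circ\pi=-\ell\}$, $\pi\in\Gamma$. A real vector space is not a finite union of proper subspaces, so a single $\pi\in\Gamma$ acts on $W$ as multiplication by $-1$. We show that this forces $n=4$, using the following observation.
\begin{quote}
$(*)$ No nonzero functional changes sign under all three transpositions of three given players.
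\end{quote}
Indeed, every coalition $S$ is fixed by one of these transpositions, so the coefficient of $v(S)$ in such a functional is zero.

Suppose that $h=\pi(2)\neq2$. Then $\tau_{12}$, $\tau_{1h}=\pi\tau_{12}\pi^{-1}$ and $\tau_{2h}=\tau_{12}\tau_{1h}\tau_{12}$ all act on $W$ as $-1$, contrary to $(*)$. So $\pi$ lies in the group $\Gamma'$ of permutations fixing both $1$ and $2$. Since $\pi$ is not the identity, $n\ge4$.

The group $\Gamma'$ preserves $W$, and its image in $GL(W)$ contains the central element $-1$. Every quotient of a finite symmetric group is isomorphic to a symmetric group, and the only symmetric group with a nontrivial centre has order two. Hence the image is $\{1,-1\}$, and every transposition in $\Gamma'$ acts as $-1$. By $(*)$, $n=4$.

Now put
\[
\xi_2(v)=v(\{1,2\})+v(\{3,4\}),\quad \xi_3(v)=v(\{1,3\})+v(\{2,4\}),\quad \xi_4(v)=v(\{1,4\})+v(\{2,3\}).
\]
A functional that changes sign under both $\tau_{12}$ and $\tau_{34}$ is a multiple of $\xi_3-\xi_4$. Hence $\xi_3-\xi_4\in U_1$. Every permutation of $N$ permutes $\xi_2,\xi_3,\xi_4$, and $\Gamma$ does so in all six ways. By (P1), all differences of these three functionals lie in every $U_i$. Put
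\[
\theta=\sin(\xi_2-\xi_3)\,\sin(\xi_3-\xi_4)\,\sin(\xi_4-\xi_2),\qquad\Theta=(\theta,-\theta,0,0).
\]
Each transposition of $N$ exchanges two of $\xi_2,\xi_3,\xi_4$. So $\Theta(v)=0$ whenever $v$ has a pair of symmetric players, and Sym holds. The other requirements are clear.
\end{proof}

\begin{theorem}\label{thm:criterion}
Let $P$ be a parameter system.
\begin{enumerate}[\rm(a)]
\item If $P$ is comparison-free, then Eff, Sym, UC and $P$-M imply Lin. In particular, Eff, Sym and $P$-Mon then imply Lin.
\item Suppose that some value satisfies Eff and $P$-Mon. Then Eff, Sym and $P$-Mon imply Lin if and only if $P^*$ is comparison-free.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\Phi$ satisfy Eff, Sym, UC and $P$-M, and put $f_i(v)=\Phi_i(v)-v(N)/n$. By Eff and Sym, $\Phi(0)=0$. Hence $f_i\in\mathcal F$, and $f_i$ is additive along $Z_i$ by $P$-M. By Eff, $\sum_if_i=0$. Take $g_{ij}$ from Lemma~\ref{lem:dec} and put
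\[
\bar g_{ij}(v)=\frac1{n!}\sum_\pi g_{\pi(i)\pi(j)}(\pi v).
\]
Since $\pi(Z_i+Z_j)=Z_{\pi(i)}+Z_{\pi(j)}$, the function $\bar g_{ij}$ is additive along $Z_i+Z_j$. By Lemma~\ref{lem:anon}, $\Phi$ is anonymous, so
\[
\sum_{j\ne i}\bar g_{ij}(v)=\frac1{n!}\sum_\pi f_{\pi(i)}(\pi v)=f_i(v).
\]
Replacing $\pi$ by $\pi\tau_{ij}$ in the defining sum gives $\bar g_{ij}(\tau_{ij}v)=\bar g_{ji}(v)=-\bar g_{ij}(v)$. On the other hand, $v-\tau_{ij}v\in Z_i+Z_j$ by Lemma~\ref{lem:anon}, so $\bar g_{ij}(v)=\bar g_{ij}(\tau_{ij}v)+\bar g_{ij}(v-\tau_{ij}v)$. Together these identities give
\[
\bar g_{ij}(v)=\tfrac12\,\bar g_{ij}(v-\tau_{ij}v).
\]
The right side is additive in $v$, because the restriction of $\bar g_{ij}$ to $Z_i+Z_j$ is additive. Thus each $f_i$ is additive, and so is $\Phi$. Being continuous, $\Phi$ is linear. The second claim follows because Eff and $P$-Mon imply UC (Lemma~\ref{lem:lip}) and $P$-M.

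(b) By Lemma~\ref{lem:lip}, $P^*$ is a parameter system, and Eff and $P$-Mon imply $P^*$-Mon. If $P^*$ is comparison-free, apply (a) to $P^*$.

Suppose that it is not. Average finitely many ESL values and their representations, one for each active parameter of each player. This gives an ESL value $L$ with $L_i=\sum_{p\in P_i^*}\gamma_{i,p}\,p$ and all these $\gamma_{i,p}>0$. Apply Lemma~\ref{lem:pert} to $P^*$. There is a constant $C$ with
\[
|\Theta_i(v)-\Theta_i(w)|\le C\sum_{p\in P_i^*}|p(v)-p(w)|\qquad\text{for all }i,v,w.
\]
Choose $\varepsilon>0$ with $\varepsilon C\le\min\gamma_{i,p}$. Then $L+\varepsilon\Theta$ satisfies Eff, Sym and $P$-Mon. It is not linear, because $\Theta$ is bounded and nonzero.
\end{proof}

\subsection{The $K$-nullifying null player and $K$-partial monotonicity}\label{sub:42}
Let $K\subseteq\{1,\dots,n\}$ be a nonempty set of thresholds. Put $\kappa=\min K$ and $\bar K=K\cup\{1,\dots,\kappa\}$.

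\begin{definition}
Player $i$ is a \emph{$K$-nullifying null player} in $v$ if $v(S)=0$ for all $S\ni i$ with $s\in\bar K$, and $m_i^v(S)=0$ for all $S\subseteq N\setminus i$ with $s\ge\kappa$.
\end{definition}

Such a player receives nothing in the arrival procedure, whatever the order and whichever threshold in $K$ is used.

\begin{axiom}
$K$-nullifying null player property ($K$-NNPP): $\Phi_i(v)=0$ if $i$ is a $K$-nullifying null player in $v$.
\end{axiom}
\begin{axiom}
Coalitional $K$-strategic equivalence ($K$-CSE): $\Phi_i(v+w)=\Phi_i(v)$ if $i$ is a $K$-nullifying null player in $w$.
\end{axiom}
\begin{axiom}
$K$-partial monotonicity ($K$-PMon): $\Phi_i(v)\ge\Phi_i(w)$ if both of the following hold:
\begin{enumerate}[(i)]
\item $m_i^v(S)\ge m_i^w(S)$ for all $S\subseteq N\setminus i$ with $s\ge\kappa$;
\item $v(S)\ge w(S)$ for all $S\ni i$ with $s\in\bar K$.
\end{enumerate}
\end{axiom}

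For $K=\{k\}$ these are the axioms $k$-NNPP, $k$-CSE and $k$-PMon of \cite{cbks}.\footnote{As printed in \cite{cbks}, $k$-PMon asks for only one of (i) and (ii), and states (ii) for $s<k$. We require both conditions and include $s=k$. This agrees with the definition of a $k$-nullifying null player given there. The value \eqref{eq:ksed} does not satisfy the printed version.}
Let $P_i^K$ consist of the functionals $v\mapsto m_i^v(S)$ in (i) and $v\mapsto v(S)$ in (ii). Then $P^K$ is a parameter system, with $c(S)=s$ in (P2). The axiom $K$-PMon is $P^K$-Mon, and $K$-CSE is $P^K$-M. We begin with the linear values.

\begin{proposition}\label{prop:linear}
For an ESL value, each of $K$-NNPP and $K$-CSE is equivalent to being an affine combination of the values $\Phi^k$, $k\in K$. An ESL value satisfies $K$-PMon if and only if it is a convex combination of these values.
\end{proposition}
\begin{proof}
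Write the value as $\Phi^\alpha$. Both $K$-NNPP and $K$-CSE say that each $\Phi_i^\alpha$ lies in the span of $P_i^K$. The set $P_i^K$ is part of the basis used in \eqref{eq:coord}. By Lemma~\ref{lem:coord}(a), the condition is therefore that $\alpha_k=0$ for $k\notin\bar K$ and $\alpha_1+\dots+\alpha_r=0$ for $1\le r<\kappa$. This means that $\alpha$ vanishes outside $K$. By Farkas' lemma, $K$-PMon requires in addition that all coordinates be nonnegative, that is, $\alpha\ge0$.
\end{proof}

\begin{theorem}\label{thm:K}
For every nonempty $K\subseteq\{1,\dots,n\}$, the following conditions are equivalent.
\begin{enumerate}[\rm(1)]
\item $K$ contains no two consecutive integers.
\item The values satisfying Eff, Sym, UC and $K$-CSE are exactly the affine combinations of the values $\Phi^k$, $k\in K$.
\item The values satisfying Eff, Sym and $K$-PMon are exactly the convex combinations of the values $\Phi^k$, $k\in K$.
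\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1). Suppose that a comparison \eqref{eq:comp} lies in the span of $P_i^K$, and choose $S$ with $a_S\ne0$. By Lemma~\ref{lem:coord}(b), the coordinates $x_S$, $x_{S\cup j}$ and $y_{S\cup j}$ are nonzero. Hence $s+1\in\bar K$, $s+2\in\bar K$ and $s+1\ge\kappa$. Then $s+1$ and $s+2$ both lie in $K$, a contradiction. So $P^K$ is comparison-free, and (2) and (3) follow from Theorem~\ref{thm:criterion}(a) and Proposition~\ref{prop:linear}.

Now suppose that $k,k+1\in K$. Take $i\ne j$ and $S\subseteq N\setminus\{i,j\}$ with $s=k-1$, which is possible since $k+1\le n$. The three parameters on the right side of \eqref{eq:elem} have positive coefficients in $\frac12(\Phi_i^k+\Phi_i^{k+1})$, so they are active. The left side is a comparison. By Theorem~\ref{thm:criterion}(b), some nonlinear value satisfies Eff, Sym and $K$-PMon. It also satisfies $K$-CSE, and it satisfies UC by Lemma~\ref{lem:lip}. So (2) and (3) both fail.
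\end{proof}

\begin{remark}
When $k,k+1\in K$, Case~1 of Lemma~\ref{lem:pert} gives an explicit nonlinear value. For small $\varepsilon>0$ it is
\[
\Phi_i(v)=\tfrac12\big(\Phi_i^k(v)+\Phi_i^{k+1}(v)\big)+\varepsilon\sum_{j\ne i}\ \sum_{\substack{S\subseteq N\setminus\{i,j\}\\ s=k-1}}\sin\big(v(S\cup i)-v(S\cup j)\big).
\]
\end{remark}

\subsubsection*{Logical independence of the axioms in Theorem~\ref{thm:K}}
Let $K$ satisfy (1). Each value below satisfies the remaining axioms of the relevant statement and violates the one dropped.

\smallskip\noindent\textbf{Dropping Eff}: take $\Phi=0$.

\noindent\textbf{Dropping Sym}: take $\Phi(v)=\Phi^\kappa(v)+(1,-1,0,\dots,0)$, much as in \cite{cbks}.

\noindent\textbf{Dropping $K$-CSE or $K$-PMon}: take $\Phi^k$ with $k\notin K$.

\noindent\textbf{Dropping UC}: for $|K|=1$ this axiom is redundant \cite[Theorem 2]{cbks}. For $|K|\geq2$ it is always needed. The functional
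\[
\lambda(v)=\sum_{S:\,s\ge\kappa}(-1)^sv(S)=(-1)^\kappa\sum_{S\ni i,\ s=\kappa}v(S)-\sum_{S\subseteq N\setminus i,\ s\ge\kappa}(-1)^sm_i^v(S)
\]
lies in the span of $P_i^K$ for every $i$. Choose $k\in K$ with $k\ne\kappa$, and put
\[
\Phi(v)=\Phi^\kappa(v)+\lambda(v)\big(\Phi^k(v)-\Phi^\kappa(v)\big).
\]
This value satisfies Eff, Sym and $K$-CSE. Its second term is a nonzero quadratic map, so it violates UC and Lin.

\begin{remark}\label{rem:P2}
The last example also shows that (P2) cannot be omitted from the statements about $P$-Mon in Theorem~\ref{thm:criterion}. The sets $P_i^K\cup(-P_i^K)$ satisfy (P1) and have the same spans as the sets $P_i^K$, and monotonicity in them is exactly $K$-CSE.
\end{remark}

\subsection{Average monotonicity}\label{sub:43}
Consecutive thresholds are an obstacle because the worths of individual coalitions reveal the comparison \eqref{eq:elem}. We can remove it by averaging. Let
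\[
A_i^k(v)=\binom{n-1}{k-1}^{-1}\sum_{S\ni i,\ s=k}v(S)
\]
be the mean worth of the coalitions of size $k$ that contain $i$.

\begin{axiom}
$K$-average monotonicity ($K$-AMon): $\Phi_i(v)\ge\Phi_i(w)$ if $A_i^k(v)\ge A_i^k(w)$ for all $k\in K$ and $m_i^v(S)\ge m_i^w(S)$ for all $S\subseteq N\setminus i$ with $s\ge\kappa$.
\end{axiom}

For the set of all thresholds, we also pool the contributions to one-player coalitions.

\begin{axiom}
Global average monotonicity (GAMon): $\Phi_i(v)\ge\Phi_i(w)$ if $A_i^k(v)\ge A_i^k(w)$ for all $k\in\{1,\dots,n\}$, $\sum_{h\ne i}m_i^v(\{h\})\ge\sum_{h\ne i}m_i^w(\{h\})$, and $m_i^v(S)\ge m_i^w(S)$ for all $S\subseteq N\setminus i$ with $s\ge2$.
\end{axiom}

\begin{theorem}\label{thm:avg}
\begin{enumerate}[\rm(a)]
\item Eff, Sym and $K$-AMon characterize the convex combinations of the values $\Phi^k$, $k\in K$, if and only if $K\ne\{1,\dots,n\}$.
\item Eff, Sym and GAMon characterize the class of all $\alpha$-SED values if and only if $n\ge3$.
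\end{enumerate}
\end{theorem}
\begin{proof}
In (b) put $K=\{1,\dots,n\}$. Each of the two axioms is $P$-Mon for a parameter system $P$, again with $c(S)=s$. The coordinates of $\Phi_i^\alpha$ depend only on $r$. So $\Phi_i^\alpha$ is a nonnegative combination of members of $P_i$ if and only if it is a nonnegative combination of members of $P_i^K$. By Proposition~\ref{prop:linear}, the ESL values satisfying the axiom are the stated ones. It remains to decide whether Lin is implied.

In both systems, every member of $U_i$ has coordinates $x_R$ that depend only on $r$. By Lemma~\ref{lem:coord}(c), a comparison of $i$ with $j$ in $U_i$ must have $x_R=(-1)^ra_\emptyset\ne0$ for all $R$.

(a) If some $k$ is missing from $K$, then every member of $U_i$ has $x_R=0$ for $r=k-1$. So $P$ is comparison-free, and Theorem~\ref{thm:criterion}(a) gives Lin. If $K=\{1,\dots,n\}$, then $U_i$ contains every functional whose $x_R$ depends only on $r$. This includes the comparison with $a_S=(-1)^s$. All parameters are active, as $\alpha=(1/n,\dots,1/n)$ shows. Theorem~\ref{thm:criterion}(b) then gives a nonlinear value.

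(b) Every member of $U_i$ has the same coordinate $y_{\{h\}}$ for all $h\ne i$. By Lemma~\ref{lem:coord}(b), a comparison of $i$ with $j$ in $U_i$ would have $y_{\{j\}}=a_\emptyset\ne0$ and $y_{\{h\}}=0$ for $h\notin\{i,j\}$. For $n\ge3$ this is impossible, and Theorem~\ref{thm:criterion}(a) gives Lin. For $n=2$, GAMon coincides with $\{1,2\}$-AMon, and (a) applies.
\end{proof}

\subsubsection*{Logical independence of the axioms in Theorem~\ref{thm:avg}}
The examples of Section~\ref{sub:42} for dropping Eff and Sym apply unchanged. To drop $K$-AMon, take $\Phi^k$ with $k\notin K$. To drop GAMon, take $2\Phi^1-\Phi^n$.

\section{Comparison with existing results}\label{sec:5}
Lin and $k$-NNPP imply UC and $k$-CSE. Hence Theorem~\ref{thm:K} with $K=\{k\}$ contains the characterizations of $\Phi^k$ in Theorems 1 and 3 of \cite{cbks}. In particular it contains Young's theorem \cite{young}, which is the case $k=1$. The example for dropping UC shows that Theorem~2 of \cite{cbks}, which assumes no continuity, does not extend to larger sets of thresholds.

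For $K=\{1,n\}$, the axiom $K$-PMon is the weak monotonicity of \cite{brink2013}. Statement (3) of Theorem~\ref{thm:K} is then the theorem of Casajus and Huettner \cite{casajus14}. Their exception $n=2$ is the case in which $1$ and $n$ are consecutive. For the same $K$, the axiom $K$-CSE is equivalent to the null player neutrality of Gon\c{c}alves-Dosantos, Mart\'inez and S\'anchez-Soriano \cite{gms}. Their Theorem~2 states that, for $n\geq3$, this axiom together with Eff, Sym and Lin characterizes the affine combinations of $\Phi^{Sh}$ and $\Phi^{ED}$. Statement (2) weakens Lin to UC in that theorem. We know of no earlier treatment without additivity of a set $K$ other than a singleton or $\{1,n\}$. The number of sets satisfying (1) grows exponentially with $n$.

B\'eal, R\'emila and Solal \cite{beal} study the convex hull of certain solidarity values $Sol^0,\dots,Sol^{n-1}$ and axiomatize it using additivity. As observed in \cite{cbks}, $\Phi^k(v)=Sol^{n-k}(v^*)$, where $v^*(S)=v(N)-v(N\setminus S)$. The map $v\mapsto v^*$ is an involution that preserves $v(N)$ and symmetric pairs. So, for $n\ge3$, Theorem~\ref{thm:avg}(b) shows that $\Phi$ belongs to their class if and only if $\Phi$ satisfies Eff and Sym and $v\mapsto\Phi(v^*)$ satisfies GAMon.

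We turn to axioms of the kind studied by Yokote and Funaki \cite{yokote17}, in which marginal contributions are supplemented by parameters common to all players. Call a functional $q(v)=\sum_{S\ne\emptyset}q_s\,v(S)$, with coefficients depending only on size, an \emph{aggregate}. For a finite set $Q$ of aggregates, let $P_i^Q$ consist of $Q$ and all the functionals $v\mapsto m_i^v(S)$, $S\subseteq N\setminus i$.

\begin{proposition}\label{prop:agg}
Suppose that $P^Q$ satisfies {\rm(P2)}. Then $P^Q$ is comparison-free if and only if there is no $q$ in the span of $Q$ for which $\big((-1)^sq_s\big)_{s=1}^n$ is a nonconstant arithmetic progression. In particular, if the members of $Q$ together involve at most $n-2$ coalition sizes, then Eff, Sym and $P^Q$-Mon imply Lin.
\end{proposition}
\begin{proof}
An aggregate $q$ has $i$-coordinates $x_R=q_r+q_{r+1}$ for $R\ne\emptyset$. Adding a combination of marginal contributions of $i$ leaves these coordinates unchanged, and it can give $x_\emptyset$ and the $y_R$ any values. By Lemma~\ref{lem:coord}(c), $U_i$ therefore contains a comparison of $i$ with $j$ if and only if there are $a\ne0$ and $q$ in the span of $Q$ with
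\[
q_r+q_{r+1}=(-1)^ra\qquad(1\le r\le n-1).
\]
With $d_s=(-1)^sq_s$, this reads $d_r-d_{r+1}=a$, which proves the first claim. A nonconstant arithmetic progression has at most one zero term. So the second claim follows from Theorem~\ref{thm:criterion}(a).
\end{proof}

Consider the aggregates
\[
q^{ED}(v)=v(N),\qquad q^{CIS}(v)=v(N)-\sum_jv(j),\qquad q^{ENSC}(v)=v(N)-\sum_jm_j^v(N\setminus j).
\]
The CIS and ENSC values \cite{df} are
\[
\Phi_i^{CIS}(v)=m_i^v(\emptyset)+\frac{q^{CIS}(v)}n,\qquad\Phi_i^{ENSC}(v)=m_i^v(N\setminus i)+\frac{q^{ENSC}(v)}n.
\]
Monotonicity characterizations of their convex combinations with $\Phi^{Sh}$ and $\Phi^{ED}$ are due to \cite{yokote17}. The criterion gives a common proof for the following axioms, together with the exact range of $n$.

\begin{corollary}\label{cor:YF}
Let $n\ge3$, $J\subseteq\{ED,CIS,ENSC\}$ and $Q=\{q^X:X\in J\}$. Put $e=|J\cap\{CIS,ENSC\}|$. Then Eff, Sym and $P^Q$-Mon characterize the convex hull of $\Phi^{Sh}$ and the values $\Phi^X$, $X\in J$, if and only if $n\ge3+e$.
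\end{corollary}
\begin{proof}
Condition (P2) holds with $c(S)=2s-1$ for $1\le s\le n-1$ and $c(N)=2n-2$. Every value in the convex hull satisfies the axioms. The representations of $\Phi^{Sh}$ and the $\Phi^X$ show that all parameters are active.

Let $L$ be an ESL value satisfying $P^Q$-Mon. Write
\[
L_1(v)=\sum_{S\subseteq N\setminus1}\gamma_S\,m_1^v(S)+\sum_{X\in J}\beta_X\,\frac{q^X(v)}n
\]
with nonnegative coefficients, and put $\beta_0=1-\sum_X\beta_X$. The value $L'=L-\sum_X\beta_X\Phi^X$ is linear and anonymous, and it distributes $\beta_0v(N)$. Since $L_1'$ is a combination of marginal contributions of player $1$, $L'$ pays zero to null players. Shapley's theorem, applied to $L'+(1-\beta_0)\Phi^{Sh}$, gives $L'=\beta_0\Phi^{Sh}$. As $n\geq 3$, comparing the coefficients of $m_1^v(\{2\})$ gives $\beta_0\omega_1=\gamma_{\{2\}}\ge0$. So $L$ lies in the convex hull.

The members of $Q$ involve at most $1+e$ sizes. If $n\ge3+e$, Proposition~\ref{prop:agg} gives Lin. Otherwise either $n=3$ and $e\ge1$, or $n=4$ and $e=2$. For $n=3$, the sequences $((-1)^sq_s)_s$ of $q^{CIS}$ and $q^{ENSC}$ are $(1,0,-1)$ and $(0,1,2)$. For $n=4$, the sequence of $q^{CIS}+q^{ENSC}$ is $(1,0,-1,-2)$. In these cases Proposition~\ref{prop:agg} and Theorem~\ref{thm:criterion}(b) give a nonlinear value.
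\end{proof}

Finally, the families that monotonicity can characterize include every polytope of ESL values. This gives a precise form to the conjecture mentioned in Section~\ref{sec:1}.

\begin{corollary}
Let $n\ge3$, let $L^1,\dots,L^m$ be ESL values, and put $P_i=\{L_i^1,\dots,L_i^m\}$. Then Eff, Sym and $P$-Mon characterize the convex hull of $L^1,\dots,L^m$.
\end{corollary}
\begin{proof}
Every ESL value is anonymous and pays each player $1$ in the game $c(S)=s$. So $P$ is a parameter system. All coordinates of a member of $U_i$ depend only on $r$. Hence $P$ is comparison-free, as in the proof of Theorem~\ref{thm:avg}(b). A value $\Phi$ satisfying the axioms is therefore an ESL value, with $\Phi_1=\sum_t\beta_tL_1^t$ for some $\beta\ge0$. Evaluation at $c$ gives $\sum_t\beta_t=1$, and anonymity gives $\Phi=\sum_t\beta_tL^t$. The converse is clear.
\end{proof}

\section{Conclusion}\label{sec:6}
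The characterization of the $k$-SED value by efficiency, symmetry and partial monotonicity extends to a set of thresholds exactly when no two of them are consecutive. With three or more players, averaging the parameters yields the whole class of $\alpha$-SED values. In both cases the reason is the same. Within the parameter systems considered here, a nonlinear value is possible precisely when the active parameters of a player allow her to be compared with another player. Our proofs translate games along entire subspaces, so they use the full domain $G(N)$. We leave open the corresponding questions for superadditive or convex games, and the classification of the axioms that violate (P2).

\end{document}
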